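\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bH}{\bar H}
\newcommand{\bth}{\bar\theta}
\DeclareMathOperator{\prox}{prox}

\title{Linear Work per Bit for Inexact Proximal Operators\\ of Convex Regularizers with Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the total work, inner iterations included, of finding an approximate stationary point of $f+h$, where $f$ may be nonconvex and has an $L$-Lipschitz gradient, and $h$ is a convex regularizer whose proximal operator has no closed form.
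The regularizer is built from $m$ bounded convex terms on a box.
The terms are arranged along a tree decomposition, involve at most $d$ variables each, and are accessible only through their values.
Work is counted in exact real operations and evaluations of single terms, with constants that depend only on $d$.

We first give a deterministic method that minimizes such a sum, to an average error of $\epsilon$ per term of unit range, with $O(m\log(1/\epsilon))$ work.
For small $\epsilon$, that order is optimal even for separable sums and randomized methods.
The nearly linear bounds previously known for this class are randomized and lose polylogarithmic factors.
We then show that the method can be warm started: when its argument moves from $q$ to $q'$, the proximal operator is re-evaluated to accuracy $\delta$ with $O(m\log(2+\|q'-q\|/\delta))$ work.
Consequently, an inexact proximal-gradient method with initial gap $\Delta$ reaches an $\epsilon$-stationary point with $O(mL\Delta\epsilon^{-2})$ work, apart from gradient evaluations and a one-time cost of $m$ times a logarithm.
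For one-dimensional $\ell_p$ total variation with any $p\in[1,\infty]$, this is the order obtained when the proximal operator is soft thresholding.
The constants are large and the results are theoretical.
\end{abstract}

\section{Introduction}

We study the arithmetic cost of the problem
\begin{equation}\label{eq:problem}
  \underset{x\in\R^n}{\text{minimize}}\quad f(x)+h(x),
\end{equation}
where $f$ has a Lipschitz gradient and may be nonconvex, and $h$ is a convex regularizer whose proximal operator must be computed iteratively.
Allaire, Le Digabel and Orban~\cite{ALO} prove that their method iR2N needs $O(\epsilon^{-2})$ iterations even when that operator is evaluated inexactly.
Their bound does not count the procedure that runs inside each evaluation, and that procedure can dominate the cost.
In their experiment with $\ell_p$ total variation and $120$ unknowns, one evaluation takes between $588$ and $4{,}490$ inner iterations on average~\cite[Table~2]{ALO}.
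This leaves open whether a regularizer without a closed form is inherently more expensive than a regularizer with one.

For convex regularizers of bounded treewidth, we show that the worst-case bounds agree up to a constant factor and a one-time logarithmic term.
Consider a sum of $m$ convex terms on a box, each with values in $[0,\Lambda]$ and at most $d$ variables, arranged along a tree (Assumption~\ref{ass:structure}).
The terms need not be smooth, and only their values are used.
For fixed $d$, in the real-number model, we prove the following.
\begin{enumerate}
\item The sum can be minimized to absolute error $\epsilon$ with $O(m\log(2+m\Lambda/\epsilon))$ work (Theorem~\ref{thm:static}).
This is the cost of $m$ independent bisections, and it is optimal once $m\Lambda/\epsilon$ exceeds a constant (Proposition~\ref{prop:lower}).
\item After one setup, each evaluation of the proximal operator to accuracy $\delta$ costs $O(m\log(2+\|q'-q\|/\delta))$, where $q$ and $q'$ are the previous and current arguments (Theorem~\ref{thm:track}).
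\item After that setup, all proximal evaluations of an inexact proximal-gradient method cost $O(mL\Delta\epsilon^{-2})$ together, where $L$ is the Lipschitz constant of $\nabla f$ and $\Delta$ is the initial gap (Theorem~\ref{thm:total}).
The same order in $m$ and $\epsilon$ holds for the Cauchy steps of iR2N with exact $f$ and $\nabla f$ (Corollary~\ref{cor:ir2n}).
\end{enumerate}
The class contains both convex regularizers tested in~\cite{ALO}, with $m=O(n)$.
Without the tree, the same bounds hold for the number of term evaluations, though not for the arithmetic (Corollary~\ref{cor:graphs}).

Our method follows a central path.
Halving the error corresponds to a stretch of path of length $O(\sqrt m)$, so a short-step method that updates every term at every step spends $O(m^{3/2})$ operations on it.
We group the terms into nested clusters, and update a cluster only when its parent is being updated and it has itself moved far enough.
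By the Cauchy--Schwarz inequality, $k$ disjoint clusters move a total distance of $O(\sqrt{km})$.
The number of clusters decreases geometrically from one level to the next, so the updates sum to $O(m)$.

\subsection*{Related Research}

Direct methods exist for $\ell_1$ total variation on a chain or a tree~\cite{BS,Condat,KPR}.
For the $\ell_p$ version, Barbero and Sra~\cite{BS} develop the iterative dual methods that are called in~\cite{ALO}.
For arbitrary convex functions of $x_j$ and of $x_{j+1}-x_j$, the combinatorial methods of~\cite{AHO,LH} have bounds at least quadratic in $n$.
A faster variant is given in~\cite{LH} under differentiability and strict convexity.

The closest earlier result is that of Dong, Lee and Ye~\cite{DLY}.
Their randomized interior-point method solves linear programs of bounded treewidth, and convex programs with small blocks, in time $m\log(1/\epsilon)$ multiplied by polylogarithmic factors.
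They also indicate how approximate universal barriers can replace explicit ones.
Gu and Song~\cite{GS} improve the dependence on the width, which in both papers is polynomial and hence much better than ours.
Dong et al.~\cite{DJLPY} obtain a nearly linear number of subgradient evaluations without any tree, but not nearly linear arithmetic.

We borrow several ideas.
A blockwise neighborhood of the central path, maintained by a potential while Hessians go stale, comes from~\cite{CLS,LSZ}.
Representing the iterate implicitly along an elimination tree comes from~\cite{DLY}.
Our local models are those of the entropic barrier~\cite{BE}, which is also used in~\cite{DJLPY}.
The clustering follows Frederickson~\cite{Fred}, and postponing updates at tree nodes is familiar from buffer trees~\cite{Arge}.
The new ingredients are a potential with a pole, a local accuracy tied to the distance from that pole, and a top-down update rule charged to path length.
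They replace the soft-max potential and the randomized detection of large changes, and they remove every additional logarithm.
As far as we know, Theorem~\ref{thm:static} is new even for piecewise-linear terms.

Inexact proximal-gradient methods are analyzed in~\cite{SLB}.
Li and Wang~\cite{LW} bound total inner iterations under a quadratic growth condition, at the price of a logarithm per outer iteration.
Lin, Mairal and Harchaoui~\cite{LMH} use warm starts to remove such a logarithm when a linearly convergent inner solver is available.
Theorem~\ref{thm:track} needs no smoothness or growth condition on the terms.

\subsection*{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_H=(v^THv)^{1/2}$.
For positive definite $H$, the relation $H'\approx_\zeta H$ means $(1-\zeta)H\preceq H'\preceq(1+\zeta)H$.
A subscript $\cI$ restricts a vector or a box to the coordinates in $\cI$, and $\mathbf 1$ is the vector of ones.
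For convex $h$, $\prox_{\nu h}(q)$ is the minimizer of $\frac12\|x-q\|^2+\nu h(x)$.
Unless stated otherwise, constants hidden by $O(\cdot)$ depend only on $d$.

\section{Background}

\subsection{Sums of Local Convex Terms}

Let
\[
  \phi(x)=\sum_{i=1}^m\phi_i(x_{\cI_i}),\qquad x\in\cX\subset\R^N .
\]

\begin{assumption}\label{ass:structure}
The set $\cX$ is a compact box with nonempty interior, and $1\le|\cI_i|\le d$.
Each $\phi_i:\cX_{\cI_i}\to[0,\Lambda]$ is convex and lower semi-continuous, and $\Lambda>0$ is known.
We are given a tree on $\{1,\dots,m\}$, of maximum degree at most three, in which $\{i\mid j\in\cI_i\}$ is nonempty and connected for every variable $j$.
\end{assumption}

Thus the $\cI_i$ are the bags of a tree decomposition, and $N\le dm$.
Suppose that the graph joining variables that share a term has treewidth less than $d$.
Then such a representation with $O(N+m)$ terms, some of them zero, can be found in linear time~\cite{Bod}.

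By \emph{work} we mean the number of arithmetic operations, square roots and comparisons on real numbers, memory accesses, and tests of the form ``$\phi_i(x)\le y$''.
One evaluation of $\phi_i$ answers a test.

A variable is a \emph{boundary variable} of a set $\cC$ of terms if it occurs both in a term of $\cC$ and in a term outside $\cC$.
Put $\lambda=(19/20)^{1/8}$.

\begin{lemma}\label{lem:clusters}
With $O(m)$ work one can build a binary tree of sets of terms, called clusters, and assign them integer levels $\ell(\cC)$ with the following properties.
The leaves are the singletons and have level zero.
Every other cluster is the disjoint union of its two children and has a higher level than both.
The root is $\cR=\{1,\dots,m\}$.
The clusters of level $\ell$ are disjoint, and there are at most $\lambda^{8\ell}m$ of them.
Every cluster has at most $3d$ boundary variables.
\end{lemma}

\begin{proof}
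In a tree with $k\ge2$ vertices and maximum degree at most three, more than half of the vertices have degree at most two.
At least $k/4$ edges touch such a vertex, and a maximal matching among those edges has at least $k/20$ members.
Contracting the matching keeps all degrees at most three.
Repeat until one vertex remains, and give level $\ell$ to the clusters created in round $\ell$.
Each round takes linear work and multiplies the number of vertices by at most $19/20$.
At most three edges of the original tree leave a cluster.
By connectedness, each boundary variable lies in the bags at both ends of one of those edges.
\end{proof}

\subsection{Models}

Let $\cK_i=\{(x,y)\in\cX_{\cI_i}\times\R\mid\phi_i(x)\le y\}$.
For $u\in\R^{|\cI_i|+1}$ with negative last component, consider the probability density proportional to $\exp(u^Tw)$ on $\cK_i$.
It is log-concave.
We denote its mean by $a_i(u)$ and its covariance, which is positive definite, by $H_i(u)$.
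The estimates that we need follow from one standard fact.

\begin{proposition}[{\cite[Theorem~5.14]{LV}, \cite[Theorem~2]{KS}}]\label{prop:envelope}
For each $k$ there is $C\ge1$ such that every upper semi-continuous log-concave density $\pi$ on $\R^k$ with mean zero and identity covariance satisfies $\pi(v)\ge1/C$ for $\|v\|\le1/C$, and $\pi(v)\le Ce^{-\|v\|/C}$ for all $v$.
\end{proposition}

\begin{lemma}\label{lem:local}
There is $\kappa\ge1$, depending only on $d$, such that $a=a_i(u)$ and $H=H_i(u)$ have the following properties.
\begin{enumerate}
\item[(a)] If $\|w-a\|_{H^{-1}}\le1/\kappa$, then $w\in\cK_i$.
\item[(b)] We have $u^T(w-a)\le\kappa$ for all $w\in\cK_i$, and $\|u\|_H\le\kappa$.
\item[(c)] If $u$ moves with velocity $\dot u$, then $\dot a=H\dot u$ and $-\kappa\|\dot u\|_HH\preceq\dot H\preceq\kappa\|\dot u\|_HH$.
\item[(d)] If $u'$ has negative last component and $\zeta=\|u'-u\|_H\le1/(4\kappa)$, then $H_i(u')\approx_{4\kappa\zeta}H$ and $\|a_i(u')-a\|_{H^{-1}}\le2\zeta$.
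\end{enumerate}
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:envelope} to the density $\pi$ of $v=H^{-1/2}(w-a)$.
Its positivity near zero gives (a).
On its support, $\exp(u^TH^{1/2}v)=\pi(v)/\pi(0)\le C^2$, which gives the first part of (b).
Choosing $v$ of length $1/C$ along $H^{1/2}u$ gives the second part.

Differentiation under the integral yields $\dot a=H\dot u$ and $\dot H=\mathbb E[(w-a)(w-a)^T\dot u^T(w-a)]$.
Since $\mathbb E\|v\|^3=O(1)$, (c) follows.

Along the segment from $u$ to $u'$, the local speed is at most $2\zeta$ as long as the covariance is at most $4H$.
By (c), the covariance then stays between $e^{-2\kappa\zeta}H$ and $e^{2\kappa\zeta}H\preceq2H$, so those bounds hold on the whole segment.
They imply the first part of (d), and integrating $\dot a$ gives the second.
\end{proof}

Rough estimates of the moments can be improved at a cost that does not depend on $u$.
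Put $\alpha=2d+3$.

\begin{lemma}\label{lem:quadrature}
Let $a=a_i(u)$ and $H=H_i(u)$.
Suppose that we know $u$, a vector $a'$ with $\|a'-a\|_{H^{-1}}\le1$, and a matrix $H'$ with $\frac14H\preceq H'\preceq4H$.
For $\zeta\in(0,1)$, we can compute $\bar a$ and $\bH$ with $\|\bar a-a\|_{H^{-1}}\le\zeta$ and $\bH\approx_\zeta H$ using $O(\zeta^{-\alpha})$ work.
\end{lemma}

\begin{proof}
Factor $H'=GG^T$ and let $\pi$ be the density of $v=G^{-1}(w-a')$.
Its mean is $O(1)$, and the eigenvalues of its covariance lie in $[\frac14,4]$.
By Proposition~\ref{prop:envelope}, it has an exponential envelope that depends only on $d$.

Let $P$ be a monomial of degree at most two.
On every line, $\pi$ is unimodal, so its variation on a unit interval is at most twice its supremum there.
Hence the total variation of $P\pi$ on a line is bounded by a quantity that decays exponentially with the distance from the line to the origin.
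On a line, a Riemann sum of mesh $\mu\le1$ differs from the integral by at most $\mu$ times the variation.
Replacing integrals by sums one coordinate at a time therefore changes $\int P\pi$ by $O(\mu)$.
Discarding the grid points with $\|v\|_\infty>1/\mu$ adds an error $O(\mu)$, and so does a relative error $\mu$ in the weights.

There remain $O(\mu^{-2d-2})$ points.
Up to a common factor, the weight of $v$ is $\exp(u^TGv)$ if $a'+Gv\in\cK_i$, and zero otherwise.
The exponent is $O(1/\mu)$ by Lemma~\ref{lem:local}(b), so $O(1/\mu)$ Taylor terms give relative accuracy $\mu$.
The common factor cancels when we divide by the sum of the weights.
We thus obtain the mean and covariance of $v$ with error $O(\mu)$.
Take $\mu$ to be a small multiple of $\zeta$.
\end{proof}

\subsection{The Central Path}

Introduce one epigraph variable $y_i$ per term.
Write $z=(x,y)\in\R^{N+m}$, and let $z_i=E_iz=(x_{\cI_i},y_i)$ be the block of term $i$.
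Given $t>0$ and $b\in\R^N$, we require the dual blocks $u_i$ to satisfy
\begin{equation}\label{eq:dual}
  \sum_{i=1}^mE_i^Tu_i=r,\qquad r=t\,(b,-\mathbf 1).
\end{equation}
In particular, the last component of each $u_i$ is $-t$.
We abbreviate $a_i=a_i(u_i)$ and $H_i=H_i(u_i)$, and we define the residuals $e_i=z_i-a_i$.
On the central path, all residuals vanish.

\begin{lemma}\label{lem:gap}
If~\eqref{eq:dual} holds and $\|e_i\|_{H_i^{-1}}\le1/\kappa$ for all $i$, then $x\in\cX$ and
\[
  \phi(x)-b^Tx\le\min_{x'\in\cX}\{\phi(x')-b^Tx'\}+2\kappa m/t .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:local}(a), $z_i\in\cK_i$, so $x\in\cX$ and $\phi(x)\le\mathbf 1^Ty$.
Let $z'=(x',y')$ with $x'\in\cX$ and $y_i'=\phi_i(x'_{\cI_i})$.
By~\eqref{eq:dual} and Lemma~\ref{lem:local}(b),
\[
  t\bigl(\mathbf 1^Ty-b^Tx-\phi(x')+b^Tx'\bigr)=\sum_iu_i^T(z_i'-a_i-e_i)\le(\kappa+1)m.\qedhere
\]
\end{proof}

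\section{Algorithm and Complexity Analysis}\label{sec:analysis}

Fix the constants
\[
  \omega=2\alpha+2,\qquad\gamma=\frac1{96\kappa^2},\qquad\kappa_\Psi=16\cdot32^{2\omega+2}.
\]
One more constant $\eta\in(0,1)$, also depending only on $d$, is chosen in Lemma~\ref{lem:accuracy}.
The \emph{margin} of term $i$ and the \emph{potential} are
\[
  \theta_i=1-\gamma^{-2}\|e_i\|_{H_i^{-1}}^2,\qquad\Psi=\sum_{i=1}^m\theta_i^{-\omega}.
\]

The algorithm stores estimates $\bH_i$, $\bar e_i$ and $\bth_i$, which change only when term $i$ is \emph{refreshed}.
A refresh applies Lemma~\ref{lem:quadrature} at the current $u_i$ with $a'=z_i$, $H'=\bH_i$ and $\zeta=\eta\bth_i$.
It obtains $\bar a_i$ and a new $\bH_i$, and then sets
\begin{equation}\label{eq:refresh}
  \bar e_i=z_i-\bar a_i,\qquad
  \bth_i=1-\gamma^{-2}\|\bar e_i\|^2_{\bH_i^{-1}},\qquad
  g_i=\gamma^{-1}\bth_i^{-\omega-1}\bar e_i .
\end{equation}

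A \emph{sweep} moves the right-hand side $r$ of~\eqref{eq:dual} at constant velocity $\dot r$ as a time $\tau$ runs from $0$ to $1$.
Throughout, $r$ must retain the form $t(b,-\mathbf 1)$ with $t>0$.
The iterate follows
\begin{equation}\label{eq:motion}
  E_i\dot z=\bH_i\dot u_i-g_i\quad(i=1,\dots,m),\qquad\sum_iE_i^T\dot u_i=\dot r .
\end{equation}
This system has a unique solution because $\sum_iE_i^T\bH_i^{-1}E_i$ is positive definite.
The resulting path is continuous and piecewise linear, and it preserves~\eqref{eq:dual}.
The correction $-g_i$ pushes the residual toward zero, with a force that grows as the margin shrinks.

For a cluster $\cC$, define its displacement between two times and its threshold by
\begin{align*}
  D_\cC(\tau',\tau'')^2&=\sum_{i\in\cC}\Bigl(\|u_i(\tau'')-u_i(\tau')\|_{\bH_i}^2+\|z_i(\tau'')-z_i(\tau')\|_{\bH_i^{-1}}^2\Bigr),\\
  \beta_\cC&=\eta\,\lambda^{\ell(\cC)}\min_{i\in\cC}\bth_i .
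\end{align*}
Algorithm~\ref{alg:sweep} decides when terms are refreshed.
In it, $\tau_\cC$ is the last time at which $\cC$ was opened.

\begin{algorithm}[ht]
\caption{One sweep}\label{alg:sweep}
\begin{algorithmic}[1]
\State Set $\tau=0$, and $\tau_\cC=0$ for every cluster $\cC$.
\While{$\tau<1$}
  \State Advance $\tau$ along~\eqref{eq:motion} until $D_\cR(\tau_\cR,\tau)=\beta_\cR$ or $\tau=1$.\label{line:advance}
  \State \Call{Open}{$\cR$}
\EndWhile
\Procedure{Open}{$\cC$}
  \If{$\cC=\{i\}$}
    \State Refresh term $i$.
  \Else
    \For{each child $\cC'$ of $\cC$}
      \State If $\tau=1$ or $D_{\cC'}(\tau_{\cC'},\tau)\ge\beta_{\cC'}$, call \Call{Open}{$\cC'$}.
    \EndFor
  \EndIf
  \State Set $\tau_\cC=\tau$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

A cluster is opened only while its parent is being opened.
Therefore no estimate in $\cC$ changes between two consecutive openings of $\cC$.
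This property lets us follow the path without forming it.

\begin{lemma}\label{lem:implementation}
After $O(m)$ work at the start of a sweep, each execution of line~\ref{line:advance} takes $O(1)$ work.
So does each opening, apart from recursive calls and the quadrature in a refresh.
\end{lemma}

\begin{proof}
Eliminating $\dot u$ from~\eqref{eq:motion} shows that $\dot z$ minimizes the strictly convex quadratic
\begin{equation}\label{eq:qp}
  \tfrac12\sum_i\|E_i\dot z+g_i\|^2_{\bH_i^{-1}}-\dot r^T\dot z .
\end{equation}
Call a component of $z$ \emph{interior} to $\cC$ if it occurs only in blocks of $\cC$.
The \emph{front} of a leaf $\{i\}$ is $z_i$.
The front of any other cluster is the union of the boundaries of its children.
A front has $O(1)$ variables and contains the boundary of its cluster.

Keep in~\eqref{eq:qp} the squares indexed by $\cC$ and the linear terms of the interior variables, and minimize over the interior velocities.
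The minimum $Q_\cC$ is a quadratic function of the boundary velocities.
For a leaf, it is computed directly.
For another cluster, add the functions $Q$ of the children and the linear terms of the interior front variables, and minimize over those variables.
This elimination also expresses the front velocities as an affine function of the boundary velocities.

That affine function is fixed between openings of $\cC$.
By integration, on any time interval between two consecutive openings, the increment of the front is a fixed linear function of the boundary increment and the elapsed time.
For a leaf, \eqref{eq:motion} shows that the same is true of the increment of $u_i$.
By induction from the leaves, $D_\cC^2$ is then a fixed quadratic form in the boundary increment and the elapsed time.
For a cluster with children, it is the sum of their forms composed with the linear map of $\cC$.

Each cluster stores $Q_\cC$, its linear map, its quadratic form, $\min_{i\in\cC}\bth_i$, the time $\tau_\cC$, and the values of its front at that time.
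A leaf also stores $u_i$.
When $\cC$ is opened, it receives its current boundary values from its parent and updates its front using the old linear map.
It then refreshes its term, or tests and possibly opens its children.
Finally, it recomputes its stored objects.
All of these objects have size $O(1)$, and one bottom-up pass initializes them.
The root has no boundary, so $D_\cR$ is a known multiple of the elapsed time.
\end{proof}

\subsection{Assumptions}

We call a state \emph{centered} if~\eqref{eq:dual} holds, all margins are positive, $\Psi\le\kappa_\Psi m$, and every term has just been refreshed with an accuracy $\zeta\le2\eta\theta_i$.
Lemma~\ref{lem:gap} applies to every centered state because $\gamma\le1/\kappa$.
Besides Assumption~\ref{ass:structure}, the analysis needs only a bound on the length of a sweep.

\begin{assumption}\label{ass:sweep}
The sweep starts from a centered state.
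For every $\tau\in[0,1]$ and every $u$ that satisfies~\eqref{eq:dual} at time $\tau$, there are vectors $v_i$ with
\[
  \sum_iE_i^Tv_i=\dot r\qquad\text{and}\qquad\sum_i\|v_i\|_{H_i}^2\le\kappa^2m .
\]
\end{assumption}

The vectors $v_i$ are never computed.
We verify Assumption~\ref{ass:sweep} for each sweep that we use.

\subsection{Complexity Analysis}

We first show that stale estimates remain accurate relative to the margin.

\begin{lemma}\label{lem:accuracy}
If $\eta$ is small enough and the sweep starts from a centered state, then every refresh satisfies the hypotheses of Lemma~\ref{lem:quadrature} and has $\zeta\le2\eta\theta_i$.
At all times, $\theta_i>0$, $\bth_i>0$ and
\begin{equation}\label{eq:accuracy}
  \bH_i\approx_{\gamma^2}H_i,\qquad
  \|\bar e_i-e_i\|_{H_i^{-1}}\le\gamma^2\theta_i,\qquad
  \tfrac12\le(\bth_i/\theta_i)^{\omega+1}\le2 .
\end{equation}
\end{lemma}

\begin{proof}
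We use induction over the refreshes of term $i$.
A superscript $\circ$ marks true values at its last refresh.
The constants in this proof do not depend on $\eta$.
That refresh had accuracy at most $2\eta\theta_i^\circ$, and $e_i^\circ$ has local norm less than $\gamma$.
Thus~\eqref{eq:refresh} gives $|\bth_i-\theta_i^\circ|=O(\eta\theta_i^\circ)$.

Let $\{i\}=\cC_0\subset\dots\subset\cC_J=\cR$ be the clusters that contain $i$.
Up to the start of the next opening of the root, we have $\tau_{\cC_0}\le\dots\le\tau_{\cC_J}\le\tau$.
When $\cC_{j+1}$ was last opened, $\cC_j$ was either opened too or found to be below its threshold.
Hence $D_{\cC_j}(\tau_{\cC_j},\tau_{\cC_{j+1}})\le\beta_{\cC_j}$.
Line~\ref{line:advance} ensures that $D_\cR(\tau_\cR,\tau)\le\beta_\cR$.
Because $D_{\{i\}}\le D_{\cC_j}$ and the levels are distinct, the triangle inequality gives
\[
  D_{\{i\}}(\tau_{\{i\}},\tau)\le\sum_{j=0}^J\beta_{\cC_j}\le\frac{\eta\bth_i}{1-\lambda}=O(\eta\theta_i^\circ).
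\]

By Lemma~\ref{lem:local}(d), the relative change of $H_i$ since the refresh is $O(\eta\theta_i^\circ)$, and so is the local norm of $e_i-e_i^\circ$.
It follows that $|\theta_i-\theta_i^\circ|=O(\eta\theta_i^\circ)$.
For small $\eta$, these estimates give positivity and~\eqref{eq:accuracy} up to the moment of the next refresh.
At that moment, $\|z_i-a_i\|_{H_i^{-1}}<\gamma$, $\bH_i\approx_{\gamma^2}H_i$ and $\eta\bth_i\le2\eta\theta_i$, which completes the induction.
\end{proof}

The speed of a cluster is
\[
  V_\cC=\Bigl(\sum_{i\in\cC}\bigl(\|\dot u_i\|_{\bH_i}^2+\|\dot z_i\|_{\bH_i^{-1}}^2\bigr)\Bigr)^{1/2}.
\]

\begin{lemma}\label{lem:potential}
Under Assumption~\ref{ass:sweep}, $\Psi\le\kappa_\Psi m$ throughout the sweep, and $\int V_\cR\,d\tau=O(\sqrt m)$.
\end{lemma}

\begin{proof}
Put $\chi_i=\theta_i^{-\omega-1}$ and $\bar\chi_i=\bth_i^{-\omega-1}$.
Then $\frac12\chi_i\le\bar\chi_i\le2\chi_i$ and $\|\chi\|\ge\sqrt m$.

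We first bound the speed.
For block vectors, write $|v|^2=\sum_i\|v_i\|_{\bH_i}^2$ and $|g|_*^2=\sum_i\|g_i\|^2_{\bH_i^{-1}}$.
By~\eqref{eq:refresh}, $|g|_*\le2\|\chi\|$.
Let $v$ be as in Assumption~\ref{ass:sweep}, so that $|v|\le\kappa\sqrt{2m}$.
Since $\sum_iE_i^T(\dot u_i-v_i)=0$, equation~\eqref{eq:motion} gives $\sum_i(\dot u_i-v_i)^T(\bH_i\dot u_i-g_i)=0$.
Therefore $|\dot u-v|\le|g|_*+|v|$, and $|\dot u|\le5\kappa\|\chi\|$.
With $\sigma_i=\|\dot u_i\|_{H_i}$, it follows from~\eqref{eq:accuracy} and~\eqref{eq:motion} that
\begin{equation}\label{eq:speed}
  \|\sigma\|\le8\kappa\|\chi\|,\qquad V_\cR\le9\kappa\|\chi\| .
\end{equation}

Next, $\dot e_i=(\bH_i-H_i)\dot u_i-g_i$.
By~\eqref{eq:accuracy},
\[
  e_i^TH_i^{-1}\bar e_i\ge\gamma^2(1-\theta_i)-\gamma^3\theta_i\ge\gamma^2(1-2\theta_i).
\]
Together with Lemma~\ref{lem:local}(c), this yields
\begin{align*}
  \frac d{d\tau}\|e_i\|_{H_i^{-1}}^2
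  &=2e_i^TH_i^{-1}\dot e_i-e_i^TH_i^{-1}\dot H_iH_i^{-1}e_i\\
  &\le2\gamma^3\sigma_i-2\gamma\bar\chi_i(1-2\theta_i)+\kappa\gamma^2\sigma_i
  \le\gamma\,(3\kappa\gamma\sigma_i-\chi_i+8\theta_i\chi_i).
\end{align*}
Multiply by $\chi_i/\gamma$ and sum over $i$ to obtain
\[
  \frac\gamma\omega\dot\Psi\le3\kappa\gamma\|\chi\|\,\|\sigma\|-\|\chi\|^2+8\sum_i\theta_i\chi_i^2 .
\]
By~\eqref{eq:speed} and the choice of $\gamma$, the first term is at most $\frac14\|\chi\|^2$.
If $\theta_i\le1/32$, then $8\theta_i\chi_i^2\le\frac14\chi_i^2$.
Otherwise, $8\theta_i\chi_i^2\le\frac12\kappa_\Psi$.
Consequently,
\begin{equation}\label{eq:drift}
  \frac{2\gamma}\omega\dot\Psi\le\kappa_\Psi m-\|\chi\|^2\le\kappa_\Psi m-\Psi .
\end{equation}

The potential depends only on $(z,u)$, so it is continuous at refreshes.
Hence~\eqref{eq:drift} preserves $\Psi\le\kappa_\Psi m$.
Integrating the first inequality of~\eqref{eq:drift} over a time of at most one gives $\int\|\chi\|^2d\tau\le2\kappa_\Psi m$.
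The bound on $\int V_\cR\,d\tau$ follows from~\eqref{eq:speed} and the Cauchy--Schwarz inequality.
\end{proof}

The next lemma is the central estimate.

\begin{lemma}\label{lem:work}
Under Assumptions~\ref{ass:structure} and~\ref{ass:sweep}, Algorithm~\ref{alg:sweep} ends in a centered state after $O(m)$ work.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:accuracy} and~\ref{lem:potential}, at all times $0<\bth_i\le1$ and
\begin{equation}\label{eq:moments}
  \sum_i\bth_i^{-\omega}=O(m).
\end{equation}
Suppose that $\cC$ is opened at a time $\tau<1$.
Its estimates and threshold have been constant since $\tau_\cC$, and $D_\cC(\tau_\cC,\tau)\ge\beta_\cC$.
Thus the integral of $V_\cC/\beta_\cC$ over $[\tau_\cC,\tau]$ is at least one.
The number of such openings is therefore at most $\int V_\cC/\beta_\cC\,d\tau$.

Consider the clusters of a level $\ell\ge1$.
They are disjoint and number at most $\lambda^{8\ell}m$.
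Since $\omega\ge4$, the Cauchy--Schwarz inequality and~\eqref{eq:moments} give
\[
  \sum_{\ell(\cC)=\ell}\beta_\cC^{-2}
  \le\eta^{-2}\lambda^{-2\ell}(\lambda^{8\ell}m)^{1/2}\Bigl(\sum_i\bth_i^{-4}\Bigr)^{1/2}
  =O(\lambda^{2\ell}m).
\]
Disjointness also gives $\sum_{\ell(\cC)=\ell}V_\cC^2\le V_\cR^2$.
Hence
\[
  \sum_{\ell\ge1}\ \sum_{\ell(\cC)=\ell}\frac{V_\cC}{\beta_\cC}
  =O\Bigl(\sum_{\ell\ge1}\lambda^\ell\sqrt m\,V_\cR\Bigr)=O(\sqrt m\,V_\cR).
\]
Each opening of such a cluster costs $O(1)$.

Opening the leaf $\{i\}$ costs $O(\bth_i^{-\alpha})$, where $\bth_i$ is the estimate held since its previous opening.
Because $\omega=2\alpha+2$,
\[
  \sum_i\bth_i^{-\alpha}\frac{V_{\{i\}}}{\beta_{\{i\}}}
  \le\eta^{-1}V_\cR\Bigl(\sum_i\bth_i^{-\omega}\Bigr)^{1/2}=O(\sqrt m\,V_\cR).
\]

By Lemma~\ref{lem:potential}, both rates integrate to $O(m)$.
This holds on every initial portion of the run, so there are finitely many openings and $\tau=1$ is reached.
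At that time all clusters are opened, which costs $O(m)$ by~\eqref{eq:moments}.
The final state is centered by Lemmas~\ref{lem:accuracy} and~\ref{lem:potential}.
\end{proof}

\begin{lemma}\label{lem:start}
There is $\vartheta\in(0,1]$, depending only on $d$, such that a centered state with $b=0$ and $t=\vartheta/\Lambda$ can be computed with $O(m)$ work.
From any centered state, a centered state with the same $b$ and with $t$ doubled or halved can be computed with $O(m)$ work.
\end{lemma}

\begin{proof}
Let $x$ be the center of $\cX$, and put $y_i=1/t$ and $u_i=(0,-t)$.
Then~\eqref{eq:dual} holds.
Rescale the box to a cube, and rescale the last coordinate of $\cK_i$ to $\xi=ty$.
The density of term $i$ becomes proportional to $e^{-\xi}$ on the set $\{\xi\ge t\phi_i\}$, where $0\le t\phi_i\le\vartheta$.
As $\vartheta\to0$, its moments converge, uniformly in $\phi_i$, to those of the product of a uniform law and a standard exponential law.
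The mean of that product corresponds to $z_i$.
For small $\vartheta$ we therefore have $\theta_i\ge\frac12$, and the known covariance of the product is a valid $H'$ in Lemma~\ref{lem:quadrature}.
Refresh every term with that $H'$ and $\zeta=\eta$.
The state is centered because $\Psi\le2^\omega m$.

To double or halve $t$, let it vary linearly during one sweep, so that $|\dot t|\le t$.
By Lemma~\ref{lem:local}(b), the vectors $v_i=(\dot t/t)u_i$ satisfy Assumption~\ref{ass:sweep}.
Apply Lemma~\ref{lem:work}.
\end{proof}

\begin{theorem}\label{thm:static}
Let Assumption~\ref{ass:structure} hold and let $\epsilon>0$.
A deterministic algorithm finds $x\in\cX$ with $\phi(x)\le\min_\cX\phi+\epsilon$ using $O\bigl(m\log(2+m\Lambda/\epsilon)\bigr)$ work.
\end{theorem}

\begin{proof}
Start as in Lemma~\ref{lem:start}, double $t$ until $t\ge2\kappa m/\epsilon$, and apply Lemma~\ref{lem:gap}.
\end{proof}

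The order in Theorem~\ref{thm:static} cannot be improved.
The argument is the classical one of~\cite{NY}, in the randomized form of~\cite{BGP}, applied to each term.

\begin{proposition}\label{prop:lower}
Let $d=\Lambda=1$, $\cX=[-1,1]^m$ and $k=\lfloor\log_{32}(m/(10\epsilon))\rfloor\ge1$.
Suppose that a randomized algorithm attains error $\epsilon$ with probability at least $\frac12$ on every instance.
Then on some instance it evaluates at least $m(k/8-1)$ terms in expectation, even if each evaluation also returns the subdifferential.
\end{proposition}

\begin{proof}
Put $c_0=\mu_0=0$, $c_{j+1}=c_j\pm\frac124^{-j}$ with independent fair signs, and $\mu_{j+1}=\mu_j+\frac3432^{-j}$.
Define
\[
  \cJ_j=(c_j-4^{-j},c_j+4^{-j}),\qquad\psi_j(x)=\mu_j+8^{-j}|x-c_j|,\qquad\psi=\max_{0\le j\le k}\psi_j .
\]
The two candidates for $\cJ_{j+1}$ are disjoint subsets of $\cJ_j$.
On $\cJ_{j+1}$ we have $\psi_j\le\mu_{j+1}\le\psi_{j+1}$.
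Outside $\cJ_j$ we have $\psi_{j+1}-\psi_j\le32^{-j}(\frac34+\frac1{16}-\frac78)<0$.
It follows that $0\le\psi\le1$ on $[-1,1]$ and that $\min\psi=\psi(c_k)=\mu_k$.
If $x\notin\cJ_j$, then near $x$ the function $\psi$ depends only on the first $j$ signs, and $\psi(x)-\mu_k\ge(1-\frac{24}{31})32^{-j}\ge\frac1532^{-j}$.

Let the $\phi_i(x_i)$ be independent copies of $\psi$.
Before answering a query, reveal further signs of the queried term until the point lies outside the last revealed interval or all $k$ signs are known.
Each new sign ends this process with probability at least $\frac12$, so a query reveals at most two signs in conditional expectation.
Treat the output as $m$ more queries.
A term with fewer than $k$ revealed signs then contributes an error greater than $2\epsilon/m$.
On success, at least $km/2$ signs have therefore been revealed.
If $Q$ is the number of evaluations, we obtain $2(\mathbb EQ+m)\ge km/4$.
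\end{proof}

\section{Evaluation of inexact proximal operators}

Applying Theorem~\ref{thm:static} afresh at every outer iteration would cost a logarithm each time.
We now remove that logarithm by carrying the centered state from one evaluation to the next.
Auxiliary variables are allowed in the description of $h$.

\begin{assumption}\label{ass:h}
For some $\phi$ that satisfies Assumption~\ref{ass:structure} and some $n\le N$,
\[
  h(x)=\min\{\phi(x,x')\mid(x,x')\in\cX\}\qquad(x\in\R^n),
\]
with $h=+\infty$ outside the box formed by the first $n$ sides of $\cX$.
That box has center $o$ and half-sides at most $R$.
\end{assumption}

Such an $h$ is proper, convex and lower semi-continuous.
We use two classical facts.
Marginals of log-concave functions are log-concave~\cite{Prekopa}.
A density proportional to $e^{-\rho\|x-o\|^2/2}$ times a log-concave function has covariance at most $\rho^{-1}I$~\cite[Theorem~5.1]{BL}.

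\begin{theorem}\label{thm:track}
Let Assumption~\ref{ass:h} hold, fix $\nu,\delta>0$, and put $q_{-1}=o$.
After a setup of $O\bigl(m\log(2m+m(\nu\Lambda+R^2)/\delta^2)\bigr)$ work, a deterministic algorithm answers queries $q_0,q_1,\ldots\in\R^n$, revealed one at a time, with points $\hat x_k$ such that
\begin{equation}\label{eq:proxgap}
  \tfrac12\|\hat x_k-q_k\|^2+\nu h(\hat x_k)\le\min_x\bigl\{\tfrac12\|x-q_k\|^2+\nu h(x)\bigr\}+\tfrac12\delta^2 .
\end{equation}
In particular, $\|\hat x_k-\prox_{\nu h}(q_k)\|\le\delta$.
Query $k$ takes $O\bigl(m\log(2+\|q_k-q_{k-1}\|/\delta)\bigr)$ work.
\end{theorem}

\begin{proof}
Assign each variable $j\le n$ to one term that contains it, and add $(x_j-o_j)^2/(2\nu)$ to that term.
The new terms satisfy Assumption~\ref{ass:structure} with $\Lambda'=\Lambda+(dR^2+\delta^2)/\nu$ in place of $\Lambda$.
With $b=((q-o)/\nu,0)$, the objective in Lemma~\ref{lem:gap} equals $\phi(x,x')+\|x-q\|^2/(2\nu)$ up to a constant.
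Hence a centered state for this $b$ yields~\eqref{eq:proxgap} whenever $t\ge t_*=4\kappa m\nu/\delta^2$.
The distance bound follows by strong convexity.
The setup starts from $b=0$ and $t=\vartheta/\Lambda'\le t_*$, and doubles $t$ until it lies in $[t_*,2t_*)$.

To answer query $k$, put $w=q_k-q_{k-1}$ and halve $t$ until $t\|w\|^2\le\nu m$.
This takes $O(\log(2+\|w\|/\delta))$ sweeps.
Then move $q$ from $q_{k-1}$ to $q_k$ in one sweep with $t$ fixed.
Finally, double $t$ back to its former value.

It remains to verify Assumption~\ref{ass:sweep} for the middle sweep.
There, $\dot r$ equals $tw/\nu$ on the first $n$ variables and vanishes elsewhere.
Let $v_i$ agree with $\dot r$ on the variables assigned to term $i$ and vanish elsewhere, so that $\sum_iE_i^Tv_i=\dot r$.
In the density of term $i$, integrate out the epigraph variable and then the variables not assigned to $i$.
The result is a Gaussian factor with $\rho=t/\nu$ times a log-concave function.
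Its covariance is at most $(\nu/t)I$, and so
\[
  \sum_i\|v_i\|_{H_i}^2\le\frac\nu t\,\Bigl\|\frac{tw}\nu\Bigr\|^2=\frac{t\|w\|^2}\nu\le m .
\]
By Lemmas~\ref{lem:work} and~\ref{lem:start}, every sweep costs $O(m)$.
\end{proof}

At a point $x$ with gradient estimate $g$, the exact Cauchy step is $s_{\rm cp}=\prox_{\nu h}(x-\nu g)-x$.
The analysis of~\cite{ALO} asks that an inexact step $\hat s$ satisfy
\begin{equation}\label{eq:ALO}
  g^T\hat s+\tfrac12\nu^{-1}\|\hat s\|^2+h(x+\hat s)\le h(x)
  \qquad\text{and}\qquad\|\hat s\|\ge\kappa_s\|s_{\rm cp}\|
\end{equation}
for a constant $\kappa_s>0$.
It measures stationarity by $\nu^{-1}\|s_{\rm cp}\|$.

\begin{lemma}\label{lem:step}
Let $x\in\operatorname{dom}h$, let $\hat x$ satisfy~\eqref{eq:proxgap} for $q=x-\nu g$ and $\delta=\nu\epsilon/4$, and put $\hat s=\hat x-x$.
If $\|\hat s\|\ge\nu\epsilon$, then~\eqref{eq:ALO} holds with $\kappa_s=\frac45$.
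Otherwise, $\|s_{\rm cp}\|<\frac54\nu\epsilon$.
\end{lemma}

\begin{proof}
Both statements about norms follow from $\|\hat s-s_{\rm cp}\|\le\delta$.
In the first case, $\|s_{\rm cp}\|\ge3\delta$.
By strong convexity, the objective in~\eqref{eq:proxgap} exceeds its minimum by at least $\frac12\|s_{\rm cp}\|^2\ge\frac12\delta^2$ at $x$.
Its value at $\hat x$ is thus no larger than at $x$, which is the first inequality of~\eqref{eq:ALO}.
\end{proof}

\begin{theorem}\label{thm:total}
Let $h$ satisfy Assumption~\ref{ass:h}, and let $\nabla f$ be Lipschitz with a known constant $L>0$.
Let $x_0\in\operatorname{dom}h$, $\Delta=(f+h)(x_0)-\min(f+h)$, $\epsilon>0$ and $\nu=1/(2L)$.
At iteration $k$, obtain $\hat g_k$ with $\|\hat g_k-\nabla f(x_k)\|\le\epsilon/8$, and let $x_{k+1}$ be the answer of Theorem~\ref{thm:track} to $q_k=x_k-\nu\hat g_k$, with $\delta=\nu\epsilon/4$.
Stop when $\|x_{k+1}-x_k\|<\nu\epsilon$.

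The method stops after at most $1+16L\Delta\epsilon^{-2}$ gradient estimates, and then
\begin{equation}\label{eq:stationary}
  \nu^{-1}\bigl\|\prox_{\nu h}(x_k-\nu\nabla f(x_k))-x_k\bigr\|<\tfrac32\epsilon .
\end{equation}
Apart from producing the $\hat g_k$, its total work is
\[
  O\bigl(m\,(L\Delta\epsilon^{-2}+\log\Gamma)\bigr),\qquad
  \Gamma=2m+\frac{m(L\Lambda+L^2R^2)}{\epsilon^2}+\frac{\|\nabla f(x_0)\|}\epsilon .
\]
\end{theorem}

\begin{proof}
Put $s_k=x_{k+1}-x_k$ and suppose that iteration $k$ is not the last.
Then $\|s_k\|\ge\nu\epsilon$.
Lemma~\ref{lem:step} and the Lipschitz continuity of $\nabla f$ give
\[
  (f+h)(x_k)-(f+h)(x_{k+1})\ge\tfrac12(\nu^{-1}-L)\|s_k\|^2-\tfrac18\epsilon\|s_k\|\ge\frac{\|s_k\|^2}{8\nu}.
\]
Summing over all iterations but the last yields
\begin{equation}\label{eq:squares}
  \sum_k\frac{\|s_k\|^2}{(\nu\epsilon)^2}\le\frac{8\Delta}{\nu\epsilon^2}=\frac{16L\Delta}{\epsilon^2}.
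\end{equation}
Each summand is at least one, which bounds the number of iterations.
At the last iteration, Lemma~\ref{lem:step} and the nonexpansiveness of $\prox_{\nu h}$ bound the left side of~\eqref{eq:stationary} by $\frac54\epsilon+\frac18\epsilon$.

The setup and the first query cost $O(m\log\Gamma)$, because $\|q_0-o\|\le\sqrt nR+\nu\|\hat g_0\|$ and $n\le dm$.
For later queries,
\[
  \|q_{k+1}-q_k\|\le(1+\nu L)\|s_k\|+\tfrac14\nu\epsilon\le2\|s_k\| .
\]
Query $k+1$ therefore costs $O(m\log(2+8\|s_k\|/(\nu\epsilon)))=O(m\|s_k\|^2/(\nu\epsilon)^2)$.
Apply~\eqref{eq:squares}.
\end{proof}

Method iR2N does not know $L$ and changes its step length $\nu_k$ at every iteration.
The one-sided norm condition in~\eqref{eq:ALO} lets us serve all those step lengths from a single path.
We use the following facts from~\cite[Section~3]{ALO}.
They hold when $\nabla f$ is Lipschitz, the model Hessians are bounded, $f+h$ is bounded below, and the Cauchy steps satisfy~\eqref{eq:ALO}.
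The step lengths lie in an interval $[\nu_{\min},\nu_{\max}]$, where $\nu_{\min}>0$ and $\nu_{\max}$ is set by the parameters of the method.
An accepted step $s_k$ decreases $f+h$ by at least a constant times $\|s_k\|^2$.
The test $\nu_k^{-1}\|\hat s_k\|<\epsilon$ on the inexact Cauchy step is met within $O(1+\epsilon^{-2})$ iterations.

\begin{corollary}\label{cor:ir2n}
Let $f$, $h$ and $x_0$ be as in Theorem~\ref{thm:total}, with $L$ unknown.
Run iR2N with exact $f$ and $\nabla f$, with $h$ as its own model, and with bounded model Hessians, until $\nu_k^{-1}\|\hat s_k\|<\epsilon$.
Its Cauchy steps can be computed with total work $O(m(\epsilon^{-2}+\log\Gamma))$, in such a way that all but the last satisfy~\eqref{eq:ALO} with $\kappa_s=4\nu_{\min}/(5\nu_{\max})$.
Here the hidden constant also depends on $L$, $\Delta$, the Hessian bound and the parameters of iR2N.
\end{corollary}

\begin{proof}
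Apply Theorem~\ref{thm:track} with $\nu=\nu_{\max}$, $\delta=\nu\epsilon/4$ and $q_k=x_k-\nu\nabla f(x_k)$.
Set $\hat s_k=(\nu_k/\nu)(\hat x_k-x_k)$.
Before termination, $\|\hat x_k-x_k\|\ge\nu\epsilon$, so Lemma~\ref{lem:step} applies.
Multiplying the first inequality of~\eqref{eq:ALO} by $\nu_k/\nu\le1$ and using the convexity of $h$ gives the same inequality for $\hat s_k$ and $\nu_k$.
The norm of the exact Cauchy step is nondecreasing in the step length, as one sees by adding the optimality inequalities for two step lengths.
This gives the stated $\kappa_s$.

The query changes only after an accepted step, and then by at most $(1+\nu L)\|s_k\|$.
The squared norms of the accepted steps sum to $O(1)$.
Since $\log(2+\xi)=O(1+\xi^2)$, the queries after the first cost $O(m(1+\epsilon^{-2}))$ in total.
\end{proof}

Corollary~\ref{cor:ir2n} does not count any optional effort spent on improving the Cauchy step with the second-order model.

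\section{Further examples}

\subsection{Total variation and norms of banded maps}

Let $h(x)=\|Ax+c\|_p$ on $\R^n$ with $1\le p\le\infty$.
Assume that $A$ has at most $dn$ rows and that the nonzeros of each row lie in $d$ consecutive positions.
This covers the $\ell_p$ norm and the $\ell_p$ total variation of~\cite{ALO}, as well as differences of any fixed order.
We count the evaluation of the $\ell_p$ norm of a vector in $\R^2$ as one operation.

\begin{corollary}\label{cor:tv}
Let $h$ be as above, let $\nabla f$ be Lipschitz with a known constant $L>0$, and let $\Delta\ge(f+h)(x_0)-\inf(f+h)$ be known.
Let $0<\epsilon\le1$.
Let $M\ge2$ bound $n$, $1/\epsilon$, $L$, $1/L$, $\Delta$, $\|x_0\|$, $\|\nabla f(x_0)\|$ and the absolute values of the entries of $A$ and $c$.
A point that satisfies~\eqref{eq:stationary} can be found with at most $1+16L\Delta\epsilon^{-2}$ gradient estimates of accuracy $\epsilon/8$ and
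\[
  O\bigl(n\,(L\Delta\epsilon^{-2}+\log M)\bigr)
\]
additional work.
The constant does not depend on $p$.
\end{corollary}

\begin{proof}
Restrict $x$ to the box with center $x_0$ and half-side $R=8\Delta/\epsilon+2\nu\epsilon$.
Give each row a window of $\min(d,n)$ consecutive positions that contains its nonzeros.
Add zero rows so that every variable lies in a window, and bucket sort the $m=O(n)$ rows by window.
Let $w_i=(Ax+c)_i$, and compute from the data a bound $\Lambda_0\ge1$, polynomial in $M$, for $\|w\|_1$ on the box.
With $\xi_0=0$, we claim that
\begin{equation}\label{eq:running}
  h(x)=\min_{\xi\in[0,\Lambda_0]^m}\ \xi_m+\sum_{i=1}^m\max\{0,\ \|(\xi_{i-1},w_i)\|_p-\xi_i\}.
\end{equation}
The choice $\xi_i=\|(w_1,\dots,w_i)\|_p$ attains $h(x)$.
Conversely, induction and the triangle inequality show that $\|(w_1,\dots,w_i)\|_p$ is at most $\xi_i$ plus the first $i$ summands.
This proves~\eqref{eq:running}.

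Once $\xi_m$ is added to the last summand, \eqref{eq:running} is a chain of convex terms with at most $d+2$ variables each and values in $[0,3\Lambda_0]$.
Theorem~\ref{thm:total} applies with $\log\Gamma=O(\log M)$.
By~\eqref{eq:squares}, the steps before the last have total length at most $8\Delta/\epsilon$.
The proximal point in~\eqref{eq:stationary} therefore lies in the interior of the box.
By convexity, it is also the proximal point of the unrestricted $h$.
\end{proof}

\subsection{Constraints known through membership tests}

Theorem~\ref{thm:static} extends to strictly feasible local constraints, such as the inequalities of a linear program of bounded treewidth.

\begin{corollary}
Let Assumption~\ref{ass:structure} hold with $0\in\cX\subseteq[-R,R]^N$.
Add constraints $x_{\cI_i}\in\cS_i$, where each $\cS_i$ is closed, convex, given by a membership test of unit cost, and contains $[-\rho,\rho]^{\cI_i}$ for a known $\rho\in(0,R]$.
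A feasible point with objective error at most $\epsilon$ can be found with $O\bigl(m\log(2+m^2\Lambda R/(\rho\epsilon))\bigr)$ work.
\end{corollary}

\begin{proof}
Let $\psi_i$ be the gauge of $\cS_i$.
Next to vertex $i$ of the tree, insert a vertex with the same bag and the term $2m\Lambda\max\{0,\psi_i-1\}$.
This term is at most $2m\Lambda R/\rho$.
It is at most $y\ge0$ exactly when $x_{\cI_i}/(1+y/(2m\Lambda))\in\cS_i$, so one membership test answers one test of the term.

Let $x$ minimize the penalized sum to error $\epsilon/2$.
Put $\xi=\max_i\max\{0,\psi_i(x_{\cI_i})-1\}$, and let $\phi_*$ be the constrained minimum.
For $\zeta\ge\xi$, the point $x/(1+\zeta)$ is feasible, and by convexity its objective is at most $\phi(x)+m\Lambda\zeta$.
Thus $\phi_*\le\phi(x)+m\Lambda\xi$, while $\phi(x)+2m\Lambda\xi\le\phi_*+\epsilon/2$.
It follows that $\xi\le\epsilon/(2m\Lambda)$.
Return $x/(1+\zeta)$ with $\zeta=\epsilon/(2m\Lambda)$.
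\end{proof}

\subsection{Arbitrary interaction graphs}

Total variation on a two-dimensional grid does not have bounded treewidth.
Our bounds on the number of evaluations still apply to it.

\begin{corollary}\label{cor:graphs}
Drop the tree from Assumption~\ref{ass:structure}, and require only that every variable occur in some term.
The bounds of Theorems~\ref{thm:static}--\ref{thm:total} and Corollary~\ref{cor:ir2n} remain valid for the number of tests $\ph_i(x)\le y$.
The bounds on the other work are multiplied by $O(m^3)$.
\end{corollary}

\begin{proof}
Apply the construction of Lemma~\ref{lem:clusters} to any path on $\{1,\dots,m\}$.
Only the bound on boundary variables is lost, and it is used only in Lemma~\ref{lem:implementation}.
The proof of Lemma~\ref{lem:work} still gives $O(m)$ openings and $O(m)$ tests per sweep.
After each opening of the root, solve~\eqref{eq:motion} directly and maintain the iterate and the displacements explicitly, with $O(m^3)$ operations.
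\end{proof}

\section{Discussion}

The analysis in~\cite{ALO} shows that inexact proximal operators preserve the order of the iteration count.
For convex regularizers of bounded treewidth, they also preserve the order of the total work, apart from one setup.
The two logarithmic losses that stand in the way have different sources.
The factor that depends on $m$ disappears because high local accuracy is requested only from the few terms with small margins.
The factor that depends on the tolerance disappears because the squared outer steps, whose sum is bounded, pay for moving the centered state.

The results have limits.
We count exact real operations and do not analyze rounding errors or bit complexity.
Our constants grow at least exponentially with $d$ and are far too large for practical use, and we report no numerical experiments.
Convexity of the terms is essential to the proofs, so the nonconvex $\ell_p$ ball of~\cite{ALO} is not covered.

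Two questions remain.
One is whether Theorem~\ref{thm:static} can hold with a constant polynomial in $d$.
The other is whether the arithmetic in Corollary~\ref{cor:graphs} can be made linear on planar grids.

\end{document}
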